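\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\mac}{\textsc{MAC}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\T}{\intercal}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{\mac at Depth: The Sharp Convergence Rate of\\ Mean Activation Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \mac optimizer of Seung, Lee and Ko replaces the Kronecker factors of KFAC by a rank-one matrix built from the mean activation. Its convergence theorem covers one hidden layer and does not separate it from gradient descent. We determine how its iteration count depends on the depth and on the data. Take any $n$ unit inputs whose correlations are bounded away from $\pm1$, and let $s\le n$ be the squared spectral norm of the centered data matrix. On a ReLU network with $L\ge2$ hidden layers of polynomial width, \mac with adaptive damping reduces the loss by a factor $\epsilon$ in
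\[
O\Big(\big(1+s/L^{2}\big)\big(1+\sqrt{\log n}/L\big)\log(1/\epsilon)\Big)
\]
iterations. At depth $\sqrt n$ this count is independent of $n$, as it is for the exact natural gradient. The bound is sharp on every such input set once $L\ge\sqrt{\log n}$: with random labels and any learning rate up to the inverse of the top kernel eigenvalue, \mac needs $\Omega(1+s/L^2)$ iterations, while gradient descent needs $\Omega(n)$. For one hidden layer we also correct the stated rate and lower the dependence of the width on $n$ from $n^8$ to $n^2$.
\end{abstract}

\section{Introduction}

Natural gradient descent trains a wide network in $O(\log(1/\epsilon))$ iterations, whatever the number $n$ of examples \cite{zhang}. In the infinite-width limit, so does KFAC \cite{martens,karakida}. Both methods store and invert large matrices. Seung, Lee and Ko \cite{mac} proposed a much cheaper preconditioner, \mac, which keeps one vector per layer. Their experiments show that it competes with KFAC, and they suggest that the two methods have the same asymptotic rate.

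Their convergence result \cite[Theorem 5.5]{mac} leaves this suggestion open. It treats one hidden layer, where the preconditioner is a constant matrix and no hidden activation is ever preconditioned. It fixes the damping, although the same paper proposes an adaptive rule. It also asks for a width of order $n^8$ when the inputs have a mean of constant norm. We will see that the first two restrictions rule out a rate independent of $n$. One hidden layer forces $\Omega(n/d)$ iterations in input dimension $d$, and constant damping forces $\Omega(n)$ iterations in a deep network.

We analyze \mac on ReLU networks of every depth, with preconditioners that change during training. Write $s$ for the squared spectral norm of the centered data matrix. Our contributions are the following.
\begin{itemize}
\item We find the order of the extreme eigenvalues of the kernel that drives \mac. For every separated input set and $L\ge\max\{2,\sqrt{\log n}\}$, its condition number is $\Theta(1+s/L^2)$ (Proposition~\ref{prop:spec}).
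\item We prove matching upper and lower bounds on the iteration count of the finite network, at a width polynomial in $n$ and $L$ (Theorem~\ref{thm:main}). At depth $\sqrt n$, \mac needs $O(\log(1/\epsilon))$ iterations and gradient descent needs $\Omega(n)$.
\item For the two-layer network of \cite{mac}, we prove linear convergence at width $\widetilde O(n^2/\lambda^4)$, where $\lambda$ is the least kernel eigenvalue (Theorem~\ref{thm:finite}).
\end{itemize}

\section{Related Work}

Du et al.\ \cite{du} proved linear convergence of gradient descent (GD) on wide two-layer ReLU networks. Song and Yang \cite{song} reduced the width to $\widetilde O(n^4/\lambda^4)$. Oymak and Soltanolkotabi \cite{oymak} obtained $n\|X\|^6/\lambda^4$, which has the same worst case and is smaller for well-spread inputs; see \cite{razborov} for random inputs. Munteanu et al.\ \cite{munteanu} reach $n^2/\lambda^2$ with a paired initialization and a different scaling. For deep ReLU networks, \cite{allen,zou} give widths and iteration counts that are polynomial in $n$ and $L$.

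Zhang, Martens and Grosse \cite{zhang} analyzed the natural gradient and KFAC for one hidden layer. The closest work to ours is that of Karakida and Osawa \cite{karakida}. They show that, at infinite width and under conditions on the inputs, layer-wise, unit-wise and KFAC approximations match the rate of the natural gradient. These approximations all invert matrices of the size of a layer, and the authors ask for cheaper ones with the same behavior. Agarwal, Awasthi and Kale \cite{agarwal} obtain $O(\log(1/\epsilon))$ iterations for GD at logarithmic depth by using activations of mean zero. For the ordinary ReLU, the large-depth kernel keeps an outlier that is larger than its bulk by a factor of order $n$ \cite{xiao,hayou,terjek}. We leave the network unchanged and remove the outlier with the preconditioner alone.

That a nonzero mean creates such an outlier goes back to LeCun, Kanter and Solla \cite{lecun}. The effect of centering on conditioning is studied in \cite{akaho,lange}. We are not aware of an earlier sharp dependence on depth for a centering preconditioner.

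Several of our tools are known. The power series of compositional kernels come from \cite{cho,daniely,liang}, and estimates like Lemma~\ref{lem:depth} appear in \cite{hayou,xiao}. Lemmas~\ref{lem:init} and~\ref{lem:pert} adapt the sparse perturbation method of \cite{allen} and the Gaussian conditioning argument of \cite{arora}. The path-length argument follows \cite{oymak}. The main new ingredient is Proposition~\ref{prop:spec}, which rests on Lemma~\ref{lem:had}.

\section{Preliminaries}

\subsection{Notations}
The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\odot$ is the entrywise product, and $h[G]$ applies $h$ to each entry of $G$. Put $M=I-\one\one^\T/n$. The letters $c,C$ denote positive absolute constants that may change between uses, and $\asymp$ means equality up to such constants. We write $c_\gamma$ and $C_\gamma$ for quantities of the form $c\gamma^{C}$ and $C\gamma^{-C}$. For positive semidefinite $A,B$ we use Schur's inequalities
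\[
A\odot B\succeq\lambda_{\min}(B)\diag(A),\qquad \|A\odot B\|\le\|A\|\max_iB_{ii}.
\]

\subsection{Setup for Architecture and Training}
The inputs $x_1,\dots,x_n\in\R^d$, with $n\ge2$, are the rows of $X$, and $\bar x$ is their mean. Let
\[
G=XX^\T,\qquad X_c=MX,\qquad s=\|X_c\|^2 .
\]
\begin{assumption}\label{as}
For all $i$, $\|x_i\|=1$ and $|y_i|\le1$. There is $\gamma\in(0,\frac12]$ with $|x_i^\T x_j|\le1-\gamma$ for $i\ne j$.
\end{assumption}
This is the assumption of \cite{mac} that no two inputs are parallel, with the gap given a name. It implies $0<s\le n$.

The network has $L$ hidden layers of width $m$. With $\phi(z)=\max\{z,0\}$ and $\phi'(0)=0$,
\[
a^{(0)}=x,\qquad z^{(l)}=W^{(l)}a^{(l-1)},\qquad a^{(l)}=\sqrt{2/m}\,\phi(z^{(l)}),\qquad f(\theta,x)=q^\T a^{(L)}/\sqrt2 .
\]
The entries of $\theta=(W^{(1)},\dots,W^{(L)})$ start as independent standard Gaussians. The entries of $q$ are independent, uniform on $(-1,1)$, and not trained. For $L=1$ this is the network analyzed in \cite{mac}. Let $u(\theta)=(f(\theta,x_i))_{i\le n}$ and $\mathcal L=\frac12\|u-y\|^2$, and let $\bar a^{(l)}(\theta)$ be the mean of $a^{(l)}$ over the inputs.

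For $0\le l<L$, a full-batch step of \mac with decoupled damping is
\begin{equation}\label{eq:update}
W^{(l+1)}\gets W^{(l+1)}-\eta\,(\nabla_{W^{(l+1)}}\mathcal L)\,Q^{(l)},\qquad
Q^{(l)}=I-\frac{\hat a^{(l)}(\hat a^{(l)})^\T}{\rho^{(l)}+\|\hat a^{(l)}\|^2}.
\end{equation}
At step $k$, the vector $\hat a^{(l)}$ may be any convex combination of $\bar a^{(l)}(\theta_0),\dots,\bar a^{(l)}(\theta_k)$. This allows moving averages and delayed updates. We treat both damping rules of \cite{mac}.
\begin{itemize}
\item \emph{Fixed damping} sets $\rho^{(l)}=\rho\in(0,\infty]$. The value $\rho=\infty$ gives GD, and we then read $\rho/(1+\rho)$ as $1$.
\item \emph{Adaptive damping} sets $\rho^{(l)}=\frac1{nm_l}\sum_i\|a_i^{(l)}-\bar a^{(l)}\|^2$, evaluated at the current or an earlier iterate. Here $m_0=d$, and $m_l=m$ for $l\ge1$.
\end{itemize}

\section{Eigenspectrum of the \mac Kernel}

One infinitely wide ReLU layer maps a correlation $t$ to \cite{cho}
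\[
F(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi},\qquad\text{with}\qquad F'(t)=1-\frac{\arccos t}{\pi}.
\]
Let $F_l$ be the $l$-fold composition of $F$, with $F_0(t)=t$. Put $\Pi_l(t)=\prod_{k=l}^{L-1}F'(F_k(t))$. By the chain rule,
\begin{equation}\label{eq:chain}
F_l'\,\Pi_l=F_L'\qquad(0\le l<L).
\end{equation}

\begin{definition}[Limiting \mac kernel]
For fixed damping put $\rho_l=\rho$. For adaptive damping put $\rho_0=\|X_c\|_F^2/(nd)$, and $\rho_l=0$ for $l\ge1$. Define
\[
K_l=F_l[G],\qquad \widetilde K_l=K_l-\frac{K_l\one\one^\T K_l}{n^2\rho_l+\one^\T K_l\one},\qquad
H=\frac16\sum_{l=0}^{L-1}\widetilde K_l\odot\Pi_l[G].
\]
Write $\lambda=\lambda_{\min}(H)$, $\bar\lambda=\tr(H)/n$ and $\Lambda=\lambda_{\max}(H)$.
\end{definition}

Since $0\preceq\widetilde K_l\preceq K_l$, we always have $\lambda\le\bar\lambda\le L/6$. The ratio $\Lambda/\lambda$ will bound the iteration count from above, and $\Lambda/\bar\lambda$ will bound it from below.

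\begin{proposition}\label{prop:spec}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item[(a)] For $L\ge2$ and either damping rule, $\lambda\ge c\gamma^{3/2}\min\{1,L\sqrt{\gamma/\log n}\}$.
\item[(b)] For $L\ge2$ and adaptive damping, $\bar\lambda\le C$ and
\[
c\,s/L^2\le\Lambda\le C_\gamma\big(1+s/L^2\big).
\]
\item[(c)] For $L\ge2$ and fixed damping, $\Lambda/\bar\lambda\ge c\,n\rho/(1+\rho)$.
\item[(d)] For $L=1$, let $\tau=\min_ix_i^\T Q^{(0)}x_i>0$. Then $\lambda\ge c\tau\sqrt{\gamma/\log n}$ and $\Lambda/\bar\lambda\ge n/(2d)$. Adaptive damping gives $\Lambda\le s/3$, while GD has $\Lambda/\bar\lambda\ge\|X\|^2/2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:spec}. The exponent of $L$ in (b) arises as follows. Once the mean is removed, layer $l$ contributes an isotropic part of size $(1+l)^{-2}$, and these parts sum to a constant. It also contributes a data-dependent part of size $sF_l'\Pi_l$, evaluated at a correlation below $1$. By \eqref{eq:chain}, this equals $sF_L'$ in every layer, which has order $sL^{-3}$. The $L$ layers together give $s/L^2$.

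\section{Convergence Analysis}

\subsection{Convergence of \mac}
Fix $\delta\in(0,\frac12)$ and write $\ell=\log(m/\delta)$. We say that the labels are \emph{random} if $y$ is uniform on $\{\pm1\}^n$ and independent of the initialization. Our main result follows.

\begin{theorem}[Iteration complexity]\label{thm:main}
Let Assumption~\ref{as} hold, let $L\ge2$, and let $m\ge C_\gamma n^4L^{16}\ell^6$.
\begin{enumerate}
\item[(i)] Run \eqref{eq:update} with adaptive damping and $\eta=c_\gamma/(1+s/L^2)$. With probability at least $1-\delta$, for all $k\ge0$,
\[
\|y-u(\theta_k)\|^2\le\Big(1-\frac1T\Big)^k\|y-u(\theta_0)\|^2,\qquad
T=C_\gamma\Big(1+\frac{s}{L^2}\Big)\Big(1+\frac{\sqrt{\log n}}{L}\Big).
\]
\item[(ii)] Let the labels be random, $n\ge80$ and $0<\eta\le1/\Lambda$. With probability at least $0.9-\delta$, we have $\|y-u(\theta_k)\|^2\ge n/4$ for all
\[
k\le\begin{cases}
c\,(1+s/L^2)&\text{with adaptive damping},\\
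c\,n\rho/(1+\rho)&\text{with fixed damping},\\
c\,n&\text{for GD}.
\end{cases}
\]
\end{enumerate}
\end{theorem}

We derive it from Proposition~\ref{prop:spec} and the next theorem, which holds at every depth and for either damping rule.

\begin{theorem}[Finite width]\label{thm:finite}
Let Assumption~\ref{as} hold and let $0<\eta\le1/\Lambda$. Suppose that
\begin{equation}\label{eq:width}
m\ge C\,\frac{n^2\ell^2}{\lambda^4}\quad\text{if }L=1,\qquad\qquad
m\ge C\Big(\frac{nL^4\ell}{\lambda}\Big)^4\quad\text{if }L\ge2 .
\end{equation}
With probability at least $1-\delta$, the iterates converge to a global minimizer and
\[
\|y-u(\theta_k)\|^2\le(1-\eta\lambda/2)^k\,\|y-u(\theta_0)\|^2\qquad(k\ge0).
\]
If the labels are random and $n\ge80$, then with probability at least $0.9-\delta$ we have $\|y-u(\theta_k)\|^2\ge n/4$ for all $k\le c/(\eta\bar\lambda)$.
\end{theorem}

\begin{remark}[The gain from depth]
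Fix $\gamma$. For $L\ge\sqrt{\log n}$, the two parts of Theorem~\ref{thm:main} agree up to constants on every input set. The count $T$ is bounded once $L\ge\sqrt{s+\log n}$, and by (ii) a depth of order $\sqrt s$ is necessary for this. The cap $1/\Lambda$ in (ii) is half the learning rate at which the linearized iteration $r\mapsto(I-\eta H)r$ becomes unstable.
\end{remark}

\begin{remark}[Comparison with \cite{mac}]
Let $L=1$ and fix the damping. The learning rate of \cite{mac} is $\eta'=\rho\eta$, and $\lambda_\Gamma$ there is the least eigenvalue of $\frac12G\odot F'[G]$. From $Q^{(0)}\succeq\frac{\rho}{\rho+\|\bar x\|^2}I$ we get
\[
1-\frac{\eta\lambda}2\le1-\frac{\eta'\lambda_\Gamma/3}{2(\rho+\|\bar x\|^2)} .
\]
The factor stated in \cite{mac} has $\lambda_{\min}(X^\T X)$ in place of $1/3$. This number is $0$ for $n<d$ and at most $1$ for $n=d$. For $n>d$, the proof there uses it to bound the least eigenvalue of $XQ^{(0)}X^\T$, which is singular. A factor growing like $n/d$ cannot be correct in general, since Theorem~\ref{thm:finite} shows that $c/\eta$ steps are needed.

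The width stated in \cite{mac} is $n^3\|X\|^8\|y-u(\theta_0)\|^2/(\lambda_\Gamma^2\delta^2\rho^3)$. Ours is quadratic in $n$, free of $\|X\|$ and polylogarithmic in $1/\delta$. Its exponent of $1/\lambda$ is four, as in \cite{du,song,oymak}, which is larger than the exponent stated in \cite{mac}.
\end{remark}

\begin{remark}[The gain with one hidden layer]
Let $L=1$, and suppose that $\gamma$, $\tau$ and $\|\bar x\|$ are bounded below and $s=O(n/d)$. This describes isotropic inputs shifted by a common mean. By Proposition~\ref{prop:spec}(d) and Theorem~\ref{thm:finite}, adaptive \mac needs $O((n/d)\sqrt{\log n}\,\log(1/\epsilon))$ steps. On random labels GD needs $\Omega(n)$ steps, and every damping needs $\Omega(n/d)$.
\end{remark}

Both theorems are proved in Appendix~\ref{app:conv}.

\section{Conclusions}
On a wide and deep ReLU network, \mac with adaptive damping fits separated data in a number of steps governed by $1+s/L^2$, and this order is sharp on every input set. One vector per layer therefore gives the iteration count of the natural gradient at depth $\sqrt n$. The analysis is limited to full-batch training without momentum in the kernel regime, and we do not claim that the widths are optimal. The lower bounds concern one constant learning rate $\eta\le1/\Lambda$. They do not cover schedules or layer-wise rates.

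\begin{thebibliography}{99}\small
\bibitem{agarwal} N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. ALT, 2021.
\bibitem{allen} Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
\bibitem{arora} S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
\bibitem{cho} Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
\bibitem{daniely} A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.
\bibitem{du} S. Du, X. Zhai, B. P\'oczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
\bibitem{hayou} S. Hayou, A. Doucet, J. Rousseau. Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654.
\bibitem{akaho} R. Karakida, S. Akaho, S. Amari. The normalization method for alleviating pathological sharpness in wide neural networks. NeurIPS, 2019.
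\bibitem{karakida} R. Karakida, K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. NeurIPS, 2020.
\bibitem{lange} S. Lange, K. Helfrich, Q. Ye. Batch normalization preconditioning for neural network training. arXiv:2108.01110.
\bibitem{lecun} Y. LeCun, I. Kanter, S. Solla. Eigenvalues of covariance matrices: application to neural-network learning. Phys. Rev. Lett., 1991.
\bibitem{liang} T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. JASA, 2022.
\bibitem{martens} J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.
\bibitem{munteanu} A. Munteanu, S. Omlor, Z. Song, D. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. ICML, 2022.
\bibitem{oymak} S. Oymak, M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674.
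\bibitem{razborov} A. Razborov. Improved convergence guarantees for shallow neural networks. arXiv:2212.02323.
\bibitem{mac} H. Seung, J. Lee, H. Ko. MAC: an efficient gradient preconditioning using mean activation approximated curvature. ICDM, 2025. Extended version arXiv:2506.08464.
\bibitem{song} Z. Song, X. Yang. Quadratic suffices for over-parametrization via matrix Chernoff bound. arXiv:1906.03593.
\bibitem{terjek} D. Terj\'ek, D. Gonz\'alez-S\'anchez. MLPs at the EOC: spectrum of the NTK. arXiv:2501.13225.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\bibitem{xiao} L. Xiao, J. Pennington, S. Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.
\bibitem{zhang} G. Zhang, J. Martens, R. Grosse. Fast convergence of natural gradient descent for overparameterized neural networks. NeurIPS, 2019.
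\bibitem{zou} D. Zou, Q. Gu. An improved analysis of training over-parameterized deep neural networks. NeurIPS, 2019.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:spec}}\label{app:spec}

\subsection{Notations}
We have $F'(t)=\frac12+\frac1\pi\arcsin t$, $F(0)=1/\pi$ and $F(1)=F'(1)=1$. So $F$ and $F'$ are power series with nonnegative coefficients that sum to one. The same then holds for
\[
F_l(t)=\sum_{k\ge0}\omega_{l,k}t^k,\qquad \Pi_l(t)=\sum_{j\ge0}\nu_{l,j}t^j .
\]
For $l\ge1$ we have $\omega_{l,0}\ge1/\pi$. The coefficient of $t^{2j+1}$ in $\arcsin t$ has order $(j+1)^{-3/2}$. Hence, for $k\ge1$, the coefficients of degree at least $k$ sum to at least $ck^{-1/2}$ for $F'$ and $ck^{-3/2}$ for $F$.

Let $\mu_k=\frac1n\sum_ix_i^{\otimes k}$. The matrix $K_l$ is the Gram matrix of the unit vectors $(\sqrt{\omega_{l,k}}\,x_i^{\otimes k})_{k\ge0}$. Minimizing a quadratic in one variable gives, for $\rho_l<\infty$,
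\begin{equation}\label{eq:var}
v^\T\widetilde K_lv=\min_{\alpha\in\R}\Big\{\sum_{k\ge0}\omega_{l,k}\Big\|\sum_iv_ix_i^{\otimes k}-\alpha\mu_k\Big\|^2+\rho_l\alpha^2\Big\}.
\end{equation}
The choice $\alpha=\one^\T v$ shows that
\begin{equation}\label{eq:center}
\widetilde K_l\preceq MK_lM+\rho_l\one\one^\T .
\end{equation}
With adaptive damping, $\rho_0\le s/n\le1$, because $X_c$ has rank at most $d$.

Finally, let $k_0=\lceil\gamma^{-1}\log(2n)\rceil$. Gershgorin's theorem gives
\begin{equation}\label{eq:gersh}
G^{\odot j}\succeq\tfrac12I\qquad(j\ge k_0).
\end{equation}

\subsection{Required Lemmas}

\begin{lemma}\label{lem:depth}
Uniformly over $\vartheta\in(0,\pi/2]$, $l\ge0$ and $L\ge2$,
\[
1-F_l(0)\asymp(1+l)^{-2},\qquad F_l'(\cos\vartheta)\asymp(1+l\vartheta)^{-3},\qquad 1-\Pi_1(\cos\vartheta)\asymp\min\{1,L\vartheta\}.
\]
\end{lemma}
\begin{proof}
Let $\vartheta_l=\arccos F_l(\cos\vartheta)$. Since $F(\cos\vartheta)=\cos\vartheta+(\sin\vartheta-\vartheta\cos\vartheta)/\pi$, we have
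\[
0<\vartheta_1<\vartheta,\qquad \vartheta_1=\vartheta-\frac{\vartheta^2}{3\pi}+O(\vartheta^3).
\]
So $1/\vartheta_1-1/\vartheta$ is continuous and positive on $(0,\pi/2]$, with limit $1/(3\pi)$ at $0$. It therefore lies between two positive constants. Summing over layers gives $\vartheta_l\asymp\vartheta/(1+l\vartheta)$, which proves the first estimate.

The same expansion gives $F'(\cos\vartheta_k)=1-\vartheta_k/\pi=(\vartheta_{k+1}/\vartheta_k)^3e^{O(\vartheta_k^2)}$. Multiply over $k<l$ and use $\sum_k\vartheta_k^2\le C$ to get the second estimate. For the third,
\[
1-\prod_{k=1}^{L-1}\Big(1-\frac{\vartheta_k}\pi\Big)\asymp\min\Big\{1,\sum_{k=1}^{L-1}\vartheta_k\Big\},
\]
and the sum lies between $(L-1)\vartheta_{L-1}\ge c\min\{1,L\vartheta\}$ and $L\vartheta$.
\end{proof}

The next lemma controls a centered forward factor and an uncentered backward factor together. Its data-dependent term decays in the total degree, which will let us apply \eqref{eq:chain}.

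\begin{lemma}\label{lem:had}
Let $\beta=1-\gamma/2$ and $b=\sqrt\beta$. For all $k\ge1$ and $j\ge0$,
\[
\big\|(MG^{\odot k}M)\odot G^{\odot j}\big\|\le C_\gamma\big(1+b^{k+j}s\big).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the case $k=1$.} Let $\xi_i=x_i-\bar x$, $N=X_cX_c^\T$, $\sigma=X_c\bar x$ and $t_0=\|\bar x\|^2$. Then
\[
N_{ii}\le4,\qquad \sum_{i'}N_{ii'}^2=\|X_c\xi_i\|^2\le4s,\qquad\|\sigma\|^2\le s,\qquad G_{ii'}-t_0=\sigma_i+\sigma_{i'}+N_{ii'} .
\]
Also $t_0\le\frac1n+(1-\frac1n)(1-\gamma)\le\beta$. Write
\[
N\odot G^{\odot j}=t_0^jN+(1-t_0^j)\diag(N)+E .
\]
The matrix $E$ has zero diagonal. For $i\neq i'$, both $G_{ii'}$ and $t_0$ lie in $[-\beta,\beta]$, so
\[
|E_{ii'}|\le j\beta^{j-1}|N_{ii'}|\big(|\sigma_i|+|\sigma_{i'}|+|N_{ii'}|\big).
\]
The matrix $(|\sigma_i||N_{ii'}|)$ has Frobenius norm at most $2s$. The symmetric matrix $(N_{ii'}^2)$ has row sums at most $4s$. Hence $\|E\|\le8j\beta^{j-1}s$. Since $\beta\ge3/4$,
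\begin{equation}\label{eq:k1}
\|N\odot G^{\odot j}\|\le4+11(j+1)\beta^js .
\end{equation}

\emph{Step 2: centering at $\bar x^{\otimes k}$.} Let $v$ be a unit vector. We use the identities
\[
x_i^{\otimes k}-\bar x^{\otimes k}=\sum_{h=0}^{k-1}\bar x^{\otimes h}\otimes\xi_i\otimes x_i^{\otimes(k-1-h)},\qquad
\Big\|\sum_iv_i\,\xi_i\otimes x_i^{\otimes p}\Big\|^2=v^\T(N\odot G^{\odot p})v .
\]
With \eqref{eq:k1} they give
\begin{align*}
\Big\|\sum_iv_i(x_i^{\otimes k}-\bar x^{\otimes k})\otimes x_i^{\otimes j}\Big\|
&\le\sum_{h=0}^{k-1}\beta^{h/2}\big\|N\odot G^{\odot(k+j-1-h)}\big\|^{1/2}\\
&\le\frac2{1-b}+k\sqrt{11(k+j)\beta^{k+j-1}s}.
\end{align*}
Since $(k+j)^3b^{k+j}\le C_\gamma$, the square of this bound is at most $C_\gamma(1+b^{k+j}s)$.

\emph{Step 3: centering at $\mu_k$.} Step 2 with $j=0$ and $v=\one/\sqrt n$ gives $\|\mu_k-\bar x^{\otimes k}\|^2\le C_\gamma(1+b^ks)/n$. Gershgorin's theorem gives $\|G^{\odot j}\|\le1+nb^j$. Using $s\le n$, we obtain for every unit $v$
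\[
\Big\|(\mu_k-\bar x^{\otimes k})\otimes\sum_iv_ix_i^{\otimes j}\Big\|^2\le C_\gamma(1+b^ks)\Big(\frac1n+b^j\Big)\le C_\gamma(3+b^{k+j}s).
\]
The matrix in the lemma is the Gram matrix of the vectors $(x_i^{\otimes k}-\mu_k)\otimes x_i^{\otimes j}$. Steps 2 and 3 and the triangle inequality finish the proof.
\end{proof}

\subsection{Eigenvalue Bounds}

\paragraph{Part (a).} By Schur's inequality,
\[
H\succeq\tfrac16\widetilde K_1\odot\Pi_1[G]\succeq\tfrac16\lambda_{\min}(\Pi_1[G])\diag(\widetilde K_1).
\]
We bound the two factors in turn. Since $\widetilde K_1$ increases with $\rho_1$, we may take $\rho_1=0$.

Apply \eqref{eq:var} to the $i$th coordinate vector. If $|\alpha-1|\ge1/6$, the term $k=0$ is at least $1/(36\pi)$. Otherwise $|\alpha|\le7/6$. For $k\ge2/\gamma$ we have $|\langle x_i^{\otimes k},\mu_k\rangle|\le1/n+e^{-2}\le3/4$, so $\|x_i^{\otimes k}-\alpha\mu_k\|\ge1/8$. These degrees have total weight at least $c\gamma^{3/2}$. Thus $(\widetilde K_1)_{ii}\ge c\gamma^{3/2}$.

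By \eqref{eq:gersh}, $\lambda_{\min}(\Pi_1[G])\ge\frac12\sum_{j\ge k_0}\nu_{1,j}$. For $\varepsilon\in(0,1]$ and $j<k_0$,
\[
1-(1-\varepsilon/k_0)^j\le\varepsilon j/k_0\le2\varepsilon\big(1-(1-1/k_0)^j\big).
\]
Average over $j$ with weights $\nu_{1,j}$, bounding the left side by $1$ when $j\ge k_0$. Lemma~\ref{lem:depth} then gives
\[
\sum_{j\ge k_0}\nu_{1,j}\ge\big(1-\Pi_1(1-\varepsilon/k_0)\big)-2\varepsilon\big(1-\Pi_1(1-1/k_0)\big)\ge(c\sqrt\varepsilon-C\varepsilon)\min\{1,L/\sqrt{k_0}\}.
\]
A small absolute $\varepsilon$ proves (a).

\paragraph{Part (b).} By \eqref{eq:center} and $K_l\succeq F_l(0)\one\one^\T$,
\[
\tr\widetilde K_l\le n-\one^\T K_l\one/n+n\rho_l\le n\big(1-F_l(0)+\rho_l\big).
\]
The diagonal of $\Pi_l[G]$ is $1$, so Lemma~\ref{lem:depth} gives $\bar\lambda\le C$.

For the upper bound on $\Lambda$, expand both kernels and apply Lemma~\ref{lem:had}. The term $k=0$ vanishes because $M\one=0$. Hence
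\begin{align*}
\|(MK_lM)\odot\Pi_l[G]\|&\le C_\gamma\sum_{k\ge1}\sum_{j\ge0}\omega_{l,k}\nu_{l,j}(1+b^{k+j}s)\\
&=C_\gamma\Big(1-F_l(0)+s\big(F_l(b)-F_l(0)\big)\Pi_l(b)\Big)\\
&\le C_\gamma\big(1-F_l(0)+sF_L'(b)\big).
\end{align*}
The last step uses $F_l(b)-F_l(0)\le F_l'(b)$, which holds by convexity, and \eqref{eq:chain}. The damping term of \eqref{eq:center} occurs only for $l=0$. It contributes
\[
\rho_0\|\Pi_0[G]\|\le\rho_0\big(1+nF_L'(b)\big)\le1+sF_L'(b).
\]
Since $\arccos b\ge c\sqrt\gamma$, Lemma~\ref{lem:depth} gives $F_L'(b)\le C_\gamma L^{-3}$. Summing over $l$ yields $\Lambda\le C_\gamma(1+s/L^2)$.

For the lower bound, take a unit $v\perp\one$ with $\|X^\T v\|^2=s$. For $l\ge1$, keep the terms $k=0,1$ in \eqref{eq:var}. As $\omega_{l,0}\ge1/\pi\ge\omega_{l,1}/\pi$,
\[
v^\T\widetilde K_lv\ge\omega_{l,1}\min_\alpha\big\{\alpha^2/\pi+\|X^\T v-\alpha\bar x\|^2\big\}\ge\frac{F_l'(0)\,s}{1+\pi}.
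\]
The second inequality follows from $\sqrt s\le|\alpha|+\|X^\T v-\alpha\bar x\|$ and Cauchy--Schwarz. Since $\Pi_l[G]\succeq\Pi_l(0)\one\one^\T$, identity \eqref{eq:chain} gives
\[
\Lambda\ge\frac16\sum_{l=1}^{L-1}\Pi_l(0)\,v^\T\widetilde K_lv\ge\frac{(L-1)F_L'(0)\,s}{6(1+\pi)}\ge\frac{cs}{L^2}.
\]

\paragraph{Part (c).} A mean of unit vectors has norm at most one, so $\widetilde K_l\succeq\frac\rho{1+\rho}K_l$. Also $K_l\odot\Pi_l[G]\succeq F_l(0)\Pi_l(0)\one\one^\T$. At least $L/3$ indices satisfy $L/2\le l<L$. For these, $F_l(0)\ge1/\pi$ and $\Pi_l(0)=F_L'(0)/F_l'(0)\ge c$. Thus $\Lambda\ge cnL\rho/(1+\rho)$, while $\bar\lambda\le L/6$.

\paragraph{Part (d).} Here $H=\frac16\widetilde K_0\odot F'[G]$ and $\widetilde K_0=XQ^{(0)}X^\T$. By \eqref{eq:gersh}, $\lambda_{\min}(F'[G])\ge ck_0^{-1/2}$, and Schur's inequality gives the bound on $\lambda$. Since $F'[G]\succeq\frac12\one\one^\T$,
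\[
\Lambda\ge\frac{\|\widetilde K_0\|}{12}\ge\frac{\tr\widetilde K_0}{12d}=\frac{n\bar\lambda}{2d}.
\]
For GD, $\|\widetilde K_0\|=\|X\|^2$ and $\bar\lambda=1/6$. For adaptive damping, \eqref{eq:center} gives $\Lambda\le\|\widetilde K_0\|/6\le(s+n\rho_0)/6\le s/3$. \qed

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:finite}}\label{app:conv}

\subsection{Notations}
We assume \eqref{eq:width} throughout, and $\lambda>0$ by Proposition~\ref{prop:spec}. Let $J(\theta)$ be the Jacobian of $u$ computed by backpropagation, and let $J_0=J(\theta_0)$. Write \eqref{eq:update} as
\[
\theta_{k+1}=\theta_k-\eta\,\cQ_kJ(\theta_k)^\T r_k,\qquad r_k=u(\theta_k)-y,\qquad0\preceq\cQ_k\preceq I .
\]
Let $R=C_0\sqrt{n\ell/\lambda}$ for a large absolute $C_0$, and let $\mathcal B$ be the Euclidean ball of radius $R$ about $\theta_0$. We will show that the following hold with probability at least $1-\delta$.
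\begin{enumerate}
\item[(G1)] $5(\|u(\theta_0)\|+\sqrt n)/\sqrt\lambda\le R$.
\item[(G2)] $\|J(\theta)-J_0\|\le\sqrt\lambda/40$ for all $\theta\in\mathcal B$.
\item[(G3)] $\|J_0\cQ J_0^\T-H\|\le\lambda/40$ for every preconditioner $\cQ$ whose statistics come from points of $\mathcal B$.
\end{enumerate}
None of these events involves the labels. Below, $c_0$ is a small absolute constant, and the constant in \eqref{eq:width} is chosen last. Since $m\ge nL$, a union bound over inputs, layers and coordinates changes only the constant in front of $\ell$.

For a given input, put
\[
D^{(l)}=\diag\phi'(z^{(l)}),\qquad V^{(l)}=\sqrt{2/m}\,W^{(l)}\quad(l\ge2).
\]
Backpropagation reads
\[
g^{(L)}=q/\sqrt m,\qquad p^{(l)}=D^{(l)}g^{(l)},\qquad g^{(l-1)}=(V^{(l)})^\T p^{(l)},\qquad\nabla_{W^{(l)}}f=p^{(l)}(a^{(l-1)})^\T .
\]
For $1\le l<k\le L$, define at initialization
\[
U_{k,l}=V^{(k)}D^{(k-1)}V^{(k-1)}\cdots D^{(l+1)}V^{(l+1)} .
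\]
When $L\ge2$, set $t=c_0\lambda/(nL^4\ell)$. Call a vector in $\R^m$ \emph{sparse} if it has at most $5mt$ nonzero entries. From \eqref{eq:width} and $\lambda\le L/6$ we obtain
\begin{equation}\label{eq:scales}
\frac{C\ell}m\le t\le\frac{c_0}{L^3\ell},\qquad m\ge CL^6\ell,\qquad CL^2R\le\sqrt m\,t^{3/2},
\end{equation}
where $C$ may be taken as large as we wish.

\subsection{Required Lemmas}

\begin{lemma}[Initialization]\label{lem:init}
Let $L\ge2$ and $\varepsilon=\sqrt{\ell/m}$. With probability at least $1-\delta$, the following hold at $\theta_0$ for all inputs and layers.
\begin{enumerate}
\item[(1)] $|\langle a_i^{(l)},a_j^{(l)}\rangle-(K_l)_{ij}|\le CL\varepsilon$ and $|f(\theta_0,x_i)|\le C\sqrt\ell$.
\item[(2)] At most $4mt$ entries of $z^{(l)}$ lie in $[-t,t]$.
\item[(3)] $\|U_{k,l}\|\le C\sqrt L$. For sparse unit vectors $v,w$, $\|U_{k,l}v\|\le C$ and $|w^\T U_{k,l}v|\le C\sqrt{t\ell}$.
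\item[(4)] $\|g^{(l)}\|_\infty\le C\varepsilon$.
\item[(5)] $|\langle p_i^{(l)},p_j^{(l)}\rangle-\frac16\Pi_{l-1}(G_{ij})|\le CL^{3/2}\sqrt\varepsilon$. In particular, $\|p_i^{(l)}\|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $h_l$ be the cosine between $a_i^{(l)}$ and $a_j^{(l)}$. Given the earlier layers, Bernstein's inequality yields
\[
\langle a_i^{(l)},a_j^{(l)}\rangle=\|a_i^{(l-1)}\|\|a_j^{(l-1)}\|\big(F(h_{l-1})+O(\varepsilon)\big).
\]
So each layer multiplies squared norms by $1+O(\varepsilon)$, and $h_l=F(h_{l-1})+O(\varepsilon)$. The errors add, because $F$ is $1$-Lipschitz. In particular all activation norms lie in $[\frac12,2]$. Hoeffding's inequality in $q$ then bounds $f$.

(2) Given the earlier layers, the entries of $z^{(l)}$ are independent Gaussians of variance at least $1/4$. Each lies in $[-t,t]$ with probability at most $2t$. Apply Chernoff's bound with $mt\ge C\ell$.

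(3) Let $v$ be a unit vector determined by the first $l$ layers. Put $v_l=v$ and $v_k=D^{(k)}V^{(k)}v_{k-1}$ for $k>l$. Given the first $k-1$ layers, $\|v_k\|^2=Y_k\|v_{k-1}\|^2$, where $Y_k$ is an average of $m$ independent subexponential variables. Their mean is $1$, by the symmetry of each Gaussian row under a change of sign. If $a^{(k-1)}$ or $v_{k-1}$ vanishes, take $Y_k=0$. In both cases
\[
\E[e^{\alpha(Y_k-1)}\mid\text{earlier layers}]\le e^{C\alpha^2/m}\qquad(0\le\alpha\le cm).
\]
Use $\prod_kY_k\le\exp\sum_k(Y_k-1)$ and $\alpha=cm/L$. This shows that $\max_k\|v_k\|\le2$ except with probability $e^{-cm/L}$. Moreover, $U_{k,l}v=V^{(k)}v_{k-1}$ is conditionally $\mathcal N(0,\frac2m\|v_{k-1}\|^2I)$. So $\|U_{k,l}v\|\le4$ except with probability $2e^{-cm/L}$.

Split the coordinates into $O(L)$ blocks of size at most $c'm/L$, with $c'$ small. A union bound over a $\frac12$-net of each block shows that $U_{k,l}$ has norm at most $8$ on each block. Hence $\|U_{k,l}\|\le C\sqrt L$.

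The $\frac14$-nets of all sparse supports have $e^{O(mt\ell)}$ points in total, and $mt\ell\le c_0m/L$. A union bound gives $\|U_{k,l}v\|\le C$ for sparse unit $v$. For each pair of net points with $\|v_{k-1}\|\le2$, the Gaussian tail bounds the probability of $|w^\T U_{k,l}v|>C'\sqrt{t\ell}$ by $2e^{-C'^2mt\ell/16}$. A large $C'$ proves the last claim.

(4) For $v$ as in (3), $v^\T g^{(l)}=q^\T v_L/\sqrt m$. Hoeffding's inequality in $q$ gives, with the required probability,
\begin{equation}\label{eq:proj}
|v^\T g^{(l)}|\le C\varepsilon .
\end{equation}
Apply this to the coordinate vectors.

(5) The function $F'$ is H\"older continuous with exponent $1/2$. So Hoeffding's inequality and (1) give
\begin{equation}\label{eq:mask}
\tfrac2m\tr(D_i^{(l)}D_j^{(l)})=F'(F_{l-1}(G_{ij}))+O(\sqrt{L\varepsilon}).
\end{equation}
Since $\E q_r^2=1/3$, we have $\langle p_i^{(L)},p_j^{(L)}\rangle=\frac1{3m}\tr(D_i^{(L)}D_j^{(L)})+O(\varepsilon)$.

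Now let $l<L$ and $W=W^{(l+1)}$, and let $P$ project onto the span of $a_i^{(l)}$ and $a_j^{(l)}$. Condition on $q$, on the other layers and on $WP$. This fixes $p^{(l+1)}$ and $D^{(l)}$ for both inputs. With $W'$ an independent copy of $W$, the matrix $\widetilde W=W(I-P)+W'P$ is conditionally standard Gaussian. Put $\tilde g_i=\sqrt{2/m}\,\widetilde W^\T p_i^{(l+1)}$, and define $\tilde g_j$ in the same way. Then
\[
g_i^{(l)}-\tilde g_i=Pg_i^{(l)}-\sqrt{2/m}\,P(W')^\T p_i^{(l+1)} .
\]
Suppose that $\|p_i^{(l+1)}\|,\|p_j^{(l+1)}\|\le1$. The first term has norm $O(\varepsilon)$, by \eqref{eq:proj} applied to an orthonormal basis of the range of $P$. So does the second, by a Gaussian tail bound in two dimensions. Bernstein's inequality, applied to $\|\tilde g_i\|^2$, $\|\tilde g_j\|^2$ and $\tilde g_i^\T D_i^{(l)}D_j^{(l)}\tilde g_j$, now gives
\[
\langle p_i^{(l)},p_j^{(l)}\rangle=\tfrac2m\tr(D_i^{(l)}D_j^{(l)})\,\langle p_i^{(l+1)},p_j^{(l+1)}\rangle+O(\varepsilon).
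\]
By \eqref{eq:mask} and $0\le F'\le1$, each layer adds $O(\sqrt{L\varepsilon})$ to the error. The total is small by \eqref{eq:scales}, so the norms stay below $1$ and the downward induction closes.
\end{proof}

\begin{lemma}[Deep networks]\label{lem:pert}
If $L\ge2$, the event of Lemma~\ref{lem:init} implies (G1)--(G3).
\end{lemma}
\begin{proof}
Item (1) gives (G1). Fix $\theta\in\mathcal B$ and an input. A subscript $0$ marks a value at $\theta_0$, and $\Delta$ marks the change from it. A coordinate is \emph{flipped} if $D^{(l)}$ and $D_0^{(l)}$ differ there.

\emph{Forward pass.} Put $\zeta^{(l)}=\Delta W^{(l)}a^{(l-1)}$ and $e^{(l)}=\Delta D^{(l)}z^{(l)}$. Then $\Delta\phi(z^{(l)})=D_0^{(l)}\Delta z^{(l)}+e^{(l)}$, and therefore
\begin{equation}\label{eq:fwd}
\Delta z^{(k)}=\zeta^{(k)}+\sum_{l<k}U_{k,l}\big(D_0^{(l)}\zeta^{(l)}+e^{(l)}\big).
\end{equation}
On a flipped coordinate $r$, both $|z_r^{(l)}|$ and $|z_{0,r}^{(l)}|$ are at most $|\Delta z_r^{(l)}|$.

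We show by induction on $k$ that at most $5mt$ coordinates of layer $k$ flip, that $\|e^{(k)}\|\le2C_1LR$, and that $\|a^{(k)}\|\le3$. Assume this for the earlier layers. Then $\sum_{l\le k}\|\zeta^{(l)}\|\le3\sqrt LR$. By item (3), the $\zeta$ terms in \eqref{eq:fwd} have total norm at most $C_1LR$, which defines $C_1$. The earlier $e^{(l)}$ are sparse, so item (3) and \eqref{eq:scales} give
\[
\|\Delta z^{(k)}\|\le CL^2R\le\sqrt m\,t^{3/2}.
\]
At most $mt$ entries of $\Delta z^{(k)}$ thus exceed $t$ in size. With item (2), at most $5mt$ coordinates flip. Restricting \eqref{eq:fwd} to them and using the bilinear bound of item (3),
\[
\|e^{(k)}\|\le C_1LR\big(1+CL\sqrt{t\ell}\big)\le2C_1LR .
\]
Finally,
\begin{equation}\label{eq:da}
\|\Delta a^{(k)}\|\le\sqrt2\,t^{3/2}\le1,
\end{equation}
which closes the induction.

\emph{Backward pass.} Put $o^{(l)}=\Delta D^{(l)}g^{(l)}$, which is sparse. Put $\chi^{(L)}=0$ and $\chi^{(l)}=(\Delta V^{(l+1)})^\T p^{(l+1)}$ for $l<L$. Then $\Delta p^{(l)}=D_0^{(l)}\Delta g^{(l)}+o^{(l)}$ and
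\begin{equation}\label{eq:bwd}
\Delta g^{(l)}=\chi^{(l)}+\sum_{k>l}U_{k,l}^\T\big(D_0^{(k)}\chi^{(k)}+o^{(k)}\big).
\end{equation}
We show by downward induction that $\|o^{(l)}\|\le2C_2\sqrt{t\ell}$ and $\|p^{(l)}\|\le2$. Assume this for the later layers. The $\chi$ terms in \eqref{eq:bwd} have total norm at most $CLR/\sqrt m\le\sqrt t$. By item (4), $g_0^{(l)}$ has norm at most $C\sqrt{t\ell}$ on the flipped coordinates. Choose $C_2$ so that these two bounds sum to at most $C_2\sqrt{t\ell}$. The bilinear bound then gives
\[
\|o^{(l)}\|\le C_2\sqrt{t\ell}\big(1+CL\sqrt{t\ell}\big)\le2C_2\sqrt{t\ell}.
\]
Using $\|U_{k,l}\|\le C\sqrt L$ in \eqref{eq:bwd}, we get $\|\Delta p^{(l)}\|\le CL^{3/2}\sqrt{t\ell}\le1$. This closes the induction.

Summing over layers and inputs,
\[
\|J(\theta)-J_0\|^2\le\sum_{i,l}\big(3\|\Delta p_i^{(l)}\|+\|\Delta a_i^{(l-1)}\|\big)^2\le CnL^4t\ell=Cc_0\lambda .
\]
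A small $c_0$ gives (G2).

\emph{Moving preconditioners.} With $a$ and $p$ evaluated at $\theta_0$,
\[
(J_0\cQ J_0^\T)_{ij}=\sum_{l=0}^{L-1}\langle p_i^{(l+1)},p_j^{(l+1)}\rangle\,(a_i^{(l)})^\T Q^{(l)}a_j^{(l)} .
\]
For $l=0$ the last factor equals $(\widetilde K_0)_{ij}$. Let $l\ge1$. By \eqref{eq:da} and convexity, $\|\hat a^{(l)}-\bar a^{(l)}(\theta_0)\|\le\sqrt2\,t^{3/2}$. Since $\one^\T K_l\one/n^2\ge1/\pi$, item (1) gives $\|\hat a^{(l)}\|^2\ge1/4$. Also $|\rho^{(l)}-\rho_l|\le9/m$ under either damping rule. The last factor is therefore $(\widetilde K_l)_{ij}+O(L\varepsilon+t^{3/2})$. With item (5),
\[
\|J_0\cQ J_0^\T-H\|\le CnL\big(L^{3/2}(\ell/m)^{1/4}+t\big)\le\lambda/40,
\]
by \eqref{eq:width} and the choice of $t$. This is (G3).
\end{proof}

For one hidden layer we count flips more carefully, using Fourier smoothing as in Esseen's inequality. We need the following form of the matrix Chernoff bound \cite[Theorem 1.1]{tropp}. If $Y_r$ are independent positive semidefinite $n\times n$ matrices with $\|Y_r\|\le B$, then with probability at least $1-\delta'$,
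\[
\Big\|\sum_rY_r\Big\|\le C\Big(\Big\|\E\sum_rY_r\Big\|+B\log(n/\delta')\Big).
\]

\begin{lemma}[One hidden layer]\label{lem:two}
If $L=1$, then (G1)--(G3) hold with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Bernstein's inequality gives $\|a_i^{(1)}\|\le2$, and Hoeffding's inequality in $q$ then gives (G1). The preconditioner is constant. Each entry of $J_0\cQ J_0^\T$ is an average of $m$ independent variables in $[-1,1]$ with mean $H_{ij}$. So $\|J_0\cQ J_0^\T-H\|\le Cn\sqrt{\ell/m}$, which gives (G3).

We turn to (G2). Let $\vartheta$ be the angle between two distinct inputs $x_i,x_j$. Testing $H\preceq\frac16G\odot F'[G]$ on the difference of two coordinate vectors gives
\[
\lambda\le\tfrac16\big(1-(1-\vartheta/\pi)\cos\vartheta\big)\le\vartheta .
\]
Hence at most one input lies at an angle less than $\lambda/2$ from $-x_i$. Every other $j\ne i$ has $1-|G_{ij}|\ge\lambda^2/10$.

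Let $\Omega=\sqrt{10\ell}/\lambda$. For $h>0$ and $\xi\sim\mathcal N(0,h^{-2})$, define $\psi_h(z)=\E[\cos(\xi z)\ind(|\xi|>\Omega)]$. Then $|\psi_h|\le1$ and
\begin{equation}\label{eq:major}
\ind(|z|\le h)\le2e^{-z^2/(2h^2)}=2\,\E\cos(\xi z)\le2h\Omega+2\psi_h(z).
\end{equation}
Let $w\sim\mathcal N(0,I_d)$. Plancherel's identity gives $\int\psi_h^2\le\int e^{-z^2/h^2}dz=\sqrt\pi\,h$, so $\E\psi_h(w^\T x_i)^2\le h$. For $|\xi|,|\xi'|>\Omega$,
\[
0\le\E_w\big[\cos(\xi w^\T x_i)\cos(\xi'w^\T x_j)\big]=\frac12\sum_\pm e^{-\|\xi x_i\pm\xi'x_j\|^2/2}\le e^{-(1-|G_{ij}|)\Omega^2}.
\]
Consider the matrix $\E[\psi_h(Xw)\psi_h(Xw)^\T]$. All its entries are at most $h$ in size, and in each row all but two are at most $e^{-\ell}\le1/m$. Its norm is thus at most $2h+n/m$.

Put $h_j=2^{-j}c_0\lambda$ for $0\le j\le\lceil\log_2m\rceil$, and let $w_r$ be the initial weights of neuron $r$. The matrix Chernoff bound with $B=n/m$ gives, for all these $j$,
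\begin{equation}\label{eq:chern}
\Big\|\frac1m\sum_r\psi_{h_j}(Xw_r)\psi_{h_j}(Xw_r)^\T\Big\|\le C\big(h_j+n\ell/m\big).
\end{equation}

Now take $\theta\in\mathcal B$ and a unit vector $v$. Let $R_r$ be the distance of neuron $r$ from $w_r$, so that $\sum_rR_r^2\le R^2$. Then
\[
\|(J(\theta)-J_0)^\T v\|^2\le\frac1m\sum_rS_r^2,\qquad S_r=\sum_i|v_i|\,\ind(|w_r^\T x_i|\le R_r).
\]
If $R_r>h_0$, then $S_r\le\sqrt n\,R_r/h_0$. Otherwise the smallest $h_j\ge R_r$ is at most $2R_r+1/m$, and \eqref{eq:major} gives
\[
S_r\le2\Omega\sqrt n\,(2R_r+1/m)+2\Big|\sum_i|v_i|\,\psi_{h_j}(w_r^\T x_i)\Big| .
\]
Square this, bound the square of the last term by its sum over all $j$, and average over $r$. By \eqref{eq:chern},
\[
\|J(\theta)-J_0\|^2\le C\Big(\frac{n\ell(R^2+1)}{c_0^2\lambda^2m}+c_0\lambda+\frac{n\ell^2}m\Big).
\]
Since $R^2=C_0^2n\ell/\lambda$, a small $c_0$ and \eqref{eq:width} give (G2).
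\end{proof}

\subsection{Convergence of \mac}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Work on the event (G1)--(G3). Let $J$ be any matrix with $\|J-J_0\|\le\sqrt\lambda/40$, and let $\cQ$ be as in (G3). Since $\|\cQ\|\le1$, every vector $v$ satisfies
\begin{equation}\label{eq:rel}
0.95\sqrt{v^\T Hv}\le\|\cQ^{1/2}J^\T v\|\le1.05\sqrt{v^\T Hv}.
\end{equation}
We prove by induction on $k$ that
\begin{equation}\label{eq:path}
\|r_k\|+\frac{\sqrt\lambda}3\sum_{j<k}\|\theta_{j+1}-\theta_j\|\le\|r_0\| .
\end{equation}
Assume \eqref{eq:path}. By (G1), the iterates $\theta_0,\dots,\theta_k$ lie in $\mathcal B$, so (G3) applies to $\cQ_k$. We may assume $r_k\ne0$. Put $d_k=\cQ_k^{1/2}J(\theta_k)^\T r_k$. By \eqref{eq:rel} and $\eta\le1/\Lambda$,
\[
\|\theta_{k+1}-\theta_k\|\le\eta\|d_k\|\le1.05\,\|r_0\|/\sqrt\lambda .
\]
So the whole segment from $\theta_k$ to $\theta_{k+1}$ lies in $\mathcal B$.

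Along this segment each pre-activation is continuous and piecewise polynomial. At all but finitely many points it is either nonzero or locally zero, so backpropagation gives the derivative of $u$ along the segment. Let $\bar J_k$ be the average of $J$ over the segment. Then
\[
r_{k+1}=r_k-\eta\bar J_k\cQ_k^{1/2}d_k,\qquad\|\bar J_k-J_0\|\le\frac{\sqrt\lambda}{40},\qquad\|\bar J_k-J(\theta_k)\|\le\frac{\sqrt\lambda}{20}.
\]
Expand the square. Using \eqref{eq:rel} for $\bar J_k$, together with $\|d_k\|\ge0.95\sqrt\lambda\,\|r_k\|$, we get
\begin{align}
\|r_{k+1}\|^2&\le\|r_k\|^2-2\eta\|d_k\|^2+\frac{\eta\sqrt\lambda}{10}\|r_k\|\|d_k\|+1.05^2\eta^2\Lambda\|d_k\|^2\notag\\
&\le\|r_k\|^2-\tfrac34\eta\|d_k\|^2\le(1-\eta\lambda/2)\|r_k\|^2 .\label{eq:descent}
\end{align}
It follows that
\[
\|r_k\|-\|r_{k+1}\|\ge\frac{3\eta\|d_k\|^2}{8\|r_k\|}\ge\frac{\sqrt\lambda}3\,\eta\|d_k\|\ge\frac{\sqrt\lambda}3\|\theta_{k+1}-\theta_k\| .
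\]
This proves \eqref{eq:path} for $k+1$. Hence \eqref{eq:descent} holds at every step. The path has finite length, so the iterates converge, and their limit has zero loss.

Now let the labels be random. Each layer preserves the expected squared norm of the activation, so $\E f(\theta_0,x_i)^2=1/6$. Therefore
\[
\E\|r_0\|^2=7n/6,\qquad\E\,y^\T Hy=n\bar\lambda,\qquad\E\big(y^\T u(\theta_0)\big)^2=n/6 .
\]
For $n\ge80$, Markov's inequality shows that with probability at least $0.9$,
\[
\|r_0\|^2\le40n,\qquad y^\T Hy\le40n\bar\lambda,\qquad|y^\T u(\theta_0)|\le n/4 .
\]
By \eqref{eq:descent}, $\sum_j\eta\|d_j\|^2\le\frac43\|r_0\|^2$. So \eqref{eq:rel} and Cauchy--Schwarz give
\[
\big|y^\T(u(\theta_k)-u(\theta_0))\big|\le1.05\sqrt{y^\T Hy}\,\sum_{j<k}\eta\|d_j\|\le Cn\sqrt{k\eta\bar\lambda}.
\]
For $k\le c/(\eta\bar\lambda)$ the right side is at most $n/4$. Then $y^\T(y-u(\theta_k))\ge n/2$, and hence $\|r_k\|^2\ge n/4$.
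\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:spec}(a), $1/\lambda\le C_\gamma(1+\sqrt{\log n}/L)$ under either damping rule. So the assumed width implies \eqref{eq:width}, and Theorem~\ref{thm:finite} applies.

For (i), Proposition~\ref{prop:spec}(b) shows that $\eta\le1/\Lambda$. The bound on $1/\lambda$ gives $\eta\lambda/2\ge1/T$.

For (ii), note that $1/(\eta\bar\lambda)\ge\Lambda/\bar\lambda$. With adaptive damping, this ratio is at least $\max\{1,cs/L^2\}$ by Proposition~\ref{prop:spec}(b). With fixed damping, it is at least $cn\rho/(1+\rho)$ by Proposition~\ref{prop:spec}(c). The case $\rho=\infty$ is GD.
\end{proof}

\end{document}
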